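\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\title{Point Identification in Dynamic Dyadic Network\\ Formation Models with Nonadditive Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper studies a dynamic logit model of link formation with covariates, state dependence, lagged path statistics such as common friends, and dyad fixed effects. Two transitions of a network of fixed size point identify all coefficients, under a standard rank condition, if the exponentiated fixed effects satisfy one multi-affine equation on a bipartite graph without short cycles. Additive node effects are the simplest case. The result also covers block models with unknown memberships, low-rank odds, and latent distances. With common friends and latent positions on a line, fourteen nodes suffice. For latent distances in a normed space, some finite number of nodes guarantees point identification if and only if the norm is polyhedral. We also show that the across-date conditional logit of Gao and Niu (2026) fails in the presence of lagged outcomes, and we give valid restrictions in its place.

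\medskip
\noindent\textbf{Keywords:} network formation, dynamic logit, fixed effects, latent space, transitivity, point identification

\medskip
\noindent\textbf{JEL Classification:} C14, C23, C31
\end{abstract}

\section{Introduction}

Two people who share a friend today are more likely to be linked tomorrow. The common friend may cause the link, or all three may be close in some unobserved respect. To tell these explanations apart, a fixed effects analysis has to allow for unobserved similarity. The leading exact arguments for this model either exclude it, by writing the effect of a dyad as a sum $\nu_i+\nu_j$ of node effects, or allow arbitrary dyad effects and use three transitions of the network.

Our starting point is Theorem 1 of \citet{GN}. For i.i.d.\ logistic shocks and additive node effects, it asserts a conditional logit formula for every comparison in which each node enters equally often with each sign. It then deduces point identification from a spanning condition. Their Appendix B observes that the cancellation breaks down under the latent-distance effect
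\begin{equation}\label{eq:ld}
A_{ij}=\nu_i+\nu_j-\|\xi_i-\xi_j\|,
\end{equation}
for which only their bounds remain.

This paper proves point identification without additivity. Additivity implies the equation $a_{ik}a_{jl}-a_{il}a_{jk}=0$ for $a_{ij}=\exp A_{ij}$. Theorem \ref{thm:main} shows that \emph{any} nonzero polynomial equation of degree at most one in each $a_{ij}$ will do, provided that its dyads form a bipartite graph without short cycles. The effects of all other dyads are unrestricted, as is the dependence of the effects on the covariates and the initial network. Two transitions and a fixed number of nodes suffice, and the covariates may be discrete. Such an equation exists for block models, for low-rank odds, and for \eqref{eq:ld} on a line or under any polyhedral norm.

The argument uses the two dates to square the equation. From the two outcomes of each dyad we build a $2\times2$ matrix whose conditional mean has rank one at the true parameter. A Kronecker product of these matrices turns an equation $P=0$ into a moment whose mean is proportional to $P^2$. Given two different parameter values, the matrices built from one of them can be chosen to have positive definite means under the other. The same moment is then strictly positive at every value of the fixed effects.

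We also establish the limits of the result. If the effects satisfy no polynomial equation, the identified set generically has interior (Theorem \ref{thm:neg}). This is what happens in \eqref{eq:ld} for every norm that is not polyhedral, which settles the question for normed latent spaces (Theorem \ref{thm:norm}). Nor can the lagged statistic be arbitrary: the coefficient on lagged degrees can be unidentified at every network size, even with additive effects (Proposition \ref{prop:degree}). That example satisfies the spanning condition of \citet{GN}, so their theorem needs a correction, which Remarks \ref{rem:GN}, \ref{rem:add} and \ref{rem:span} supply.

\subsection*{Related Literature}

\citet{G17} removes additive node effects from a static logit model with tetrads. \citet{BD} and \citet{DHW} study exact restrictions for effects that enter the index linearly, building on the functional differencing of \citet{B12}. \citet{CW} obtain a determinantal restriction under nontransferable utility. Our one-date restrictions follow this tradition, and our existence proof is a dimension count of the kind used by \citet{DHW}. Latent-distance models go back to \citet{HRH}. \citet{Z} identifies covariate effects under nonparametric node heterogeneity by matching similar nodes in a growing network. Here the number of nodes is fixed, and no two nodes need be similar.

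With unrestricted dyad effects, \citet{G16} and \citet{DGS} derive conditional likelihoods for state dependence and transitivity, and \citet{D23} gives moment restrictions that allow covariates. All three use three transitions. Our way of holding the surrounding network fixed is a relative of the stable neighborhoods of \citet{G16}.

With two transitions and bounded covariates, the single-agent dynamic logit model is not point identified \citep{C23}. \citet{DGKR} describe its identified set through the truncated moment problem, and our $2\times2$ matrices are of the Hankel type that arises there. The new step is to combine them across dyads with a polynomial equation, which turns positivity into point identification. Our negative results use the linear independence method of \citet{C10,C23}.

Section \ref{sec:model} describes the model. Section \ref{sec:pos} proves point identification, Section \ref{sec:neg} gives the converse results, and Section \ref{sec:con} concludes. Proofs are in the Appendix.

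\section{Model Setup}\label{sec:model}

There are $n$ nodes, and $e=ij$ denotes an unordered dyad. The network at date $t$ is $D_t=(D_{et})_e$. Links form according to
\begin{equation}\label{eq:model}
\begin{aligned}
D_{et}&=\ind\{W_{et}(\theta_0)+A_e-U_{et}\ge0\},\qquad t=1,2,\\
W_{et}(\theta)&=Z_{et}'\alpha+\beta D_{e,t-1}+S_e(D_{t-1})'\gamma,
\end{aligned}
\end{equation}
where $\theta=(\alpha,\beta,\gamma)\in\R^{d_h}\times\R\times\R^{d_s}$. The statistic $S_e$ is a known function of the lagged network. The leading example is the number of common friends, $S_{ij}(d)=\sum_{l\ne i,j}d_{il}d_{jl}$.

Node $i$ has covariate history $Z_i=(Z_{i1},Z_{i2})$, and $Z_{ijt}=\varphi_t(Z_i,Z_j)$ for known continuous symmetric functions $\varphi_t$. The choice $Z_{ijt}=|Z_{it}-Z_{jt}|$ gives the model of \citet{GN}, with the own lag written separately. A period dummy is also allowed.

The array $A=(A_e)_e$ belongs to a known Borel set $\cA$, such as the set of all additive arrays or of all arrays of the form \eqref{eq:ld}.

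\begin{assumption}[Logistic shocks]\label{ass:logit}
The $U_{et}$ are i.i.d.\ standard logistic and independent of $(Z,D_0,A)$, where $Z=(Z_i)_{i\le n}$. Moreover, $A\in\cA$ almost surely.
\end{assumption}

\paragraph{Observed data.}
We take the law of $(Z,D_0,D_1,D_2)$ as known, with $n$ fixed. The identified set $\Theta_I$ consists of all $\theta$ that reproduce this law under Assumption \ref{ass:logit} for some conditional distribution of $A$ on $\cA$ given $(Z,D_0)$. It is therefore the sharp set. The positive results extend to longer panels by discarding later dates.

\begin{remark}[Comparisons across dates]\label{rem:GN}
The proof of Theorem 1 in the April 2026 version of \citet{GN} treats links at different dates as independent given their indices. This fails when a later index contains an earlier link. For example, take $\alpha_0=0$, $\gamma_0=0$ and $D_0$ empty. Comparing the same dyad at dates 1 and 2 balances every node, yet
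\[
\frac{\Prob(D_{e1}=1,D_{e2}=0\mid Z,A)}{\Prob(D_{e1}=0,D_{e2}=1\mid Z,A)}=\frac{1+\exp A_e}{1+\exp(A_e+\beta_0)},
\]
which depends on $A_e$ when $\beta_0\ne0$. Their formula is valid within a date, conditional on the past.
\end{remark}

\section{Identification from a Polynomial Identity}\label{sec:pos}

The first subsection introduces the condition that replaces additivity. The second builds restrictions that involve both dates, and the third proves point identification.

\subsection{Identities and One-Date Restrictions}

Let $\Gamma$ be a set of dyads, viewed as a graph. An \emph{identity for $\cA$ on $\Gamma$} is a nonzero polynomial
\begin{equation}\label{eq:P}
P(a)=\sum_{J\subseteq\Gamma}c_J\prod_{e\in J}a_e=c'\bigotimes_{e\in\Gamma}\binom{1}{a_e}
\end{equation}
such that $P(\exp A)=0$ for all $A\in\cA$. The exponential is taken entry by entry, and $c$ is the vector of the coefficients $c_J$.

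Call the effects \emph{piecewise rational} if there are a type space $\mathcal T\subseteq\R^q$, polynomials $f_1,g_1,\dots,f_L,g_L$, a map $\ell:\mathcal T^2\to\{1,\dots,L\}$ and a constant $C$, none depending on $n$, with two properties. First, every $A\in\cA$ can be written as
\[
\exp A_{ij}=\frac{f_l(\tau_i,\tau_j)}{g_l(\tau_i,\tau_j)},\qquad l=\ell(\tau_i,\tau_j),\quad i<j,
\]
for some $\tau_1,\dots,\tau_n\in\mathcal T$, with nonzero denominators. Second, for every $m$, the array $(\ell(\tau_i,\tau_j))_{i<j\le m}$ takes at most $m^{Cm}$ values as the types vary. One example, with $L=1$, is the gravity form $A_{ij}=\nu_i+\nu_j-\log(1+\|\xi_i-\xi_j\|_2^2)$.

A norm is \emph{polyhedral} if it is the maximum of finitely many linear functions. Examples are the $\ell_1$ and $\ell_\infty$ norms in any dimension.

\begin{proposition}[Existence of identities]\label{prop:exist}
\leavevmode
\begin{enumerate}
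\item[(1)] Suppose that $\exp A_{ij}=\phi_i'\Omega\phi_j$, with unknown $\phi_i\in\R^K$ and an unknown symmetric matrix $\Omega$. For disjoint node sets $V_1,V_2$ of size $K+1$, the polynomial $\det(a_{ij})_{i\in V_1,j\in V_2}$ is an identity.
\item[(2)] Suppose that $A_{ij}=\nu_i+\nu_j-|\xi_i-\xi_j|$ with $\xi_i\in\R$. For disjoint node sets $V_1,V_2$ of sizes $4$ and $6$, the $6\times6$ determinant
\[
\det\big(a_{ik}a_{jk}\big)_{\{i,j\}\subset V_1,\ k\in V_2},
\]
whose rows are indexed by the two-element subsets of $V_1$, is an identity.
\item[(3)] Suppose that the effects are piecewise rational, and let $r\ge2$. There is a bipartite graph $\Gamma$ with no cycle of length at most $r+1$ on which $\cA$ has an identity for all large $n$. This applies to \eqref{eq:ld} for every polyhedral norm.
\end{enumerate}
\end{proposition}

Part (1) contains additive effects as the case $K=1$. It also contains the block model $A_{ij}=\nu_i+\nu_j+\omega_{g_ig_j}$ with $K$ blocks, unknown memberships $g_i$ and unknown $\omega$.

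\begin{proposition}[One-date restrictions]\label{prop:one}
Let Assumption \ref{ass:logit} hold and let \eqref{eq:P} be an identity. For any statistic $S$ and $t=1,2$,
\[
\E\Big[\sum_{J\subseteq\Gamma}c_J\prod_{e\in J}D_{et}\,\ee^{-W_{et}(\theta_0)}\prod_{e\in\Gamma\setminus J}(1-D_{et})\ \Big|\ Z,D_0,\dots,D_{t-1}\Big]=0.
\]
\end{proposition}

Under additive effects, $\prod_{e\in\mathcal C^+}a_e-\prod_{e\in\mathcal C^-}a_e$ is an identity whenever the nonempty disjoint graphs $\mathcal C^+$ and $\mathcal C^-$ have the same degrees. Proposition \ref{prop:one} then gives the within-date conditional logit of \citet{G17} and \citet{GN}. For a general identity, the mean at a false parameter has terms of both signs, which may cancel. The next construction rules out such cancellation.

\subsection{Two-Date Restrictions}

Fix an identity \eqref{eq:P}. The \emph{background} $B$ is the network $D_1$ with its links in $\Gamma$ removed. A value $b$ of $B$ is \emph{shielding} if $S_e(d)=S_e(b)$ for every $e\in\Gamma$ and every network $d$ that agrees with $b$ outside $\Gamma$. For common friends and bipartite $\Gamma$, any background with no link inside either side of $\Gamma$ is shielding.

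When $B$ is shielding and $D_{e1}=x$, the date-2 index of $e\in\Gamma$ is
\[
W_{e2}^x(\theta)=Z_{e2}'\alpha+\beta x+S_e(B)'\gamma .
\]
For a given $e$ and $\theta$, abbreviate
\[
x=D_{e1},\quad y=D_{e2},\quad u=\exp W_{e1}(\theta),\quad v_0=\exp W^0_{e2}(\theta),\quad v_1=\exp W^1_{e2}(\theta),
\]
and define
\begin{align*}
M_e^0(\theta)&=\begin{pmatrix}(1-x)(1-y)&(1-x)y/v_0\\ (1-x)y/v_0&\ x/(uv_0)-(1-x)y/v_0^2\end{pmatrix},\\[4pt]
M_e^1(\theta)&=\begin{pmatrix}(1-x)uv_1-x(1-y)v_1^2\ &x(1-y)v_1\\ x(1-y)v_1&xy\end{pmatrix}.
\end{align*}
For $\sigma\in\{0,1\}^\Gamma$, the moment function is
\[
m_\sigma(\theta)=c'\Big(\bigotimes_{e\in\Gamma}M_e^{\sigma_e}(\theta)\Big)c .
\]

\begin{proposition}[Exact restrictions and their sign]\label{prop:two}
Let Assumption \ref{ass:logit} hold, with any statistic $S$. The following statements hold on the event that $B$ is shielding.
\begin{enumerate}
\item[(1)] $\E[m_\sigma(\theta_0)\mid Z,D_0,B,A]=0$ for every $\sigma$.
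\item[(2)] Let $\delta=\theta_0-\theta$. Suppose that $W^0_{e2}(\delta)<W_{e1}(\delta)$ for every $e\in\Gamma$ with $\sigma_e=0$, and that $W_{e1}(\delta)<W^1_{e2}(\delta)$ for every $e\in\Gamma$ with $\sigma_e=1$. Then $\E[m_\sigma(\theta)\mid Z,D_0,B,A]>0$.
\end{enumerate}
\end{proposition}

In particular, $\theta_0$ solves the observable equations
\begin{equation}\label{eq:mom}
\E[m_\sigma(\theta)\mid Z,D_0,B=b]=0\quad\text{a.s., for all $\sigma$ and all shielding $b$.}
\end{equation}

\subsection{Point Identification}

Fix $r\ge2$. Let $\mathcal N_{ij}(d)$ be the union of all simple paths from $i$ to $j$ in $d$ whose length is between $2$ and $r$. We view it as a graph with roots $\{i,j\}$.

\begin{assumption}[Path statistics]\label{ass:path}
$S_{ij}(d)=s(\mathcal N_{ij}(d))$, where $s$ is invariant to relabeling the nodes and is zero when there is no such path. There are rooted graphs $H_1,\dots,H_{d_s}$, each a union of such paths with at most $\bar k$ nodes other than the roots, for which $s(H_1),\dots,s(H_{d_s})$ are linearly independent.
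\end{assumption}

This covers common friends ($r=2$), nonlinear functions of their number, counts of longer paths, and indicators of indirect reachability within $r$ steps. The second sentence only excludes redundant components of $s$.

\begin{assumption}[Covariate support]\label{ass:Z}
The support of $Z$ is a product $\mathcal Z^n$.
\end{assumption}

Assumption \ref{ass:Z} holds if the $Z_i$ are i.i.d. It does not restrict their dependence over time or their relation to $A$.

\begin{theorem}[Point identification from one identity]\label{thm:main}
Let Assumptions \ref{ass:logit}--\ref{ass:Z} hold. Suppose that $\cA$ has an identity $P$ on a bipartite graph $\Gamma$ with sides $V_1,V_2$ and no cycle of length at most $r+1$. Suppose also that either
\begin{enumerate}
\item[(a)] $n\ge|V_1|+|V_2|+\bar k|\Gamma|$, or
\item[(b)] $S$ is the number of common friends and $n\ge2|V_1|+|V_2|$.
\end{enumerate}
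Then every $\theta\in\Theta_I$ has $\beta=\beta_0$ and $\gamma=\gamma_0$, and almost surely
\begin{equation}\label{eq:alpha}
(Z_{e1}-Z_{e2})'(\alpha_0-\alpha)=0\ \text{ for all }e,\qquad
P\Big(\big(\ee^{A_e+Z_{e2}'(\alpha_0-\alpha)}\big)_{e\in\Gamma}\Big)=0 .
\end{equation}
In particular, if
\begin{equation}\label{eq:rank}
\text{the support of }Z_{e1}-Z_{e2}\text{ spans }\R^{d_h},
\end{equation}
then $\Theta_I=\{\theta_0\}$, and every solution of \eqref{eq:mom} other than $\theta_0$ has $\beta>\beta_0$.
\end{theorem}

\begin{remark}[Network size and recovery of $\theta_0$]
With common friends, Proposition \ref{prop:exist} and case (b) give point identification from $6$ nodes for additive effects, $3(K+1)$ nodes for $K$ unknown blocks, and $14$ nodes for latent distance on a line. We do not claim that these sizes are minimal. Case (a) covers every piecewise rational class and every path statistic. The result is constructive, since $\theta_0$ is the solution of \eqref{eq:mom} with the smallest $\beta$. When \eqref{eq:rank} fails, the second equation in \eqref{eq:alpha} still restricts the coefficients of time-invariant covariates.
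\end{remark}

\begin{remark}[Additive effects]\label{rem:add}
Under the hypotheses of Theorem \ref{thm:main}, and without \eqref{eq:rank}, the identification claim of \citet{GN} is correct. Let $\cA$ be the additive class and $\theta\in\Theta_I$. By the theorem, $h_e=W_{et}(\theta_0-\theta)$ does not depend on $t$. Proposition \ref{prop:one}, applied to tetrads under both parameters, gives $h_{ik}+h_{jl}=h_{il}+h_{jk}$ for distinct nodes. Hence $\eta_i=(h_{ij}+h_{ik}-h_{jk})/2$ does not depend on $j,k$, and $h_{ij}=\eta_i+\eta_j$. Thus $\theta_0-\theta$ is orthogonal to every node-balanced contrast of the regressors, and it is zero if these contrasts span the parameter space.
\end{remark}

\begin{remark}[One transition is not enough]
Take $Z_{ijt}=|Z_{it}-Z_{jt}|$ with scalar $Z_{it}$, and latent positions $\xi_i=Z_{i1}$. For any $\rho>-1$, replacing $(\alpha_0,\xi)$ by $(\alpha_0+\rho,(1+\rho)\xi)$ leaves the law of $(Z,D_0,D_1)$ unchanged. So the number of transitions in Theorem \ref{thm:main} cannot be reduced.
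\end{remark}

\section{Limits of Identification}\label{sec:neg}

This section shows that neither the restriction on the effects nor the restriction on the statistic can simply be dropped.

\subsection{Effects without an Identity}

Call a probability measure $\mu$ on $\cA$ \emph{algebraically free} if no nonzero polynomial $Q$, of any degree, satisfies $Q(\exp A)=0$ for $\mu$-almost every $A$. Consider the condition
\begin{equation}\label{eq:nonres}
\beta_0\ne\big(S_e(d)-S_e(\tilde d)\big)'\gamma_0\quad\text{for all dyads $e$ and networks $d,\tilde d$.}
\end{equation}
For each $\gamma_0$ and $n$, it excludes finitely many values of $\beta_0$, among them zero.

\begin{theorem}[Failure of point identification]\label{thm:neg}
Let Assumption \ref{ass:logit} and \eqref{eq:nonres} hold, with any $n\ge2$, any statistic $S$, and bounded $Z$. Suppose that the conditional law of $A$ given $(Z,D_0)$ is almost surely at least $\varepsilon\mu$, for some $\varepsilon>0$ and some algebraically free $\mu$. Then $\Theta_I$ contains a neighborhood of $\theta_0$.
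\end{theorem}

Any law with a Lebesgue density on the space of all dyad arrays is algebraically free. Hence two transitions do not guarantee identification under unrestricted dyad effects, at any network size.

\subsection{Latent Distance in a Normed Space}

\begin{theorem}[Polyhedral dichotomy]\label{thm:norm}
Fix a norm on $\R^q$ and let $\cA$ be the set of arrays \eqref{eq:ld}. Let Assumptions \ref{ass:logit}--\ref{ass:Z} and \eqref{eq:rank} hold.
\begin{enumerate}
\item[(1)] If the norm is polyhedral, there is an $n_0$, depending only on the norm and the statistic, such that $\Theta_I=\{\theta_0\}$ whenever $n\ge n_0$.
\item[(2)] Suppose that the norm is not polyhedral, that $Z$ is bounded, and that \eqref{eq:nonres} holds. Suppose also that the conditional law of $(\nu_i,\xi_i)_{i\le n}$ given $(Z,D_0)$ is at least a fixed positive multiple of a law with full support. Then $\Theta_I$ contains a neighborhood of $\theta_0$, whatever the value of $n\ge2$.
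\end{enumerate}
\end{theorem}

\begin{remark}[Euclidean distance]
Part (2) applies to Euclidean distance in two or more dimensions, for instance with Gaussian types independent of $(Z,D_0)$. It concerns exact identification at fixed $n$ when the law of the types is unknown and unrestricted. It does not rule out consistent estimation as $n$ grows.
\end{remark}

\subsection{Degree Statistics}

Let $k_i(d)$ be the degree of node $i$ in $d$. The sum of the two endpoint degrees is not a path statistic.

\begin{proposition}[Lagged degrees]\label{prop:degree}
Let Assumption \ref{ass:logit} hold with $n\ge3$, additive effects $A_{ij}=\nu_i+\nu_j$, and $S_{ij}(d)=k_i(d)+k_j(d)$. Let $D_0$ be empty and let $\nu$ be standard Gaussian and independent of $Z$. If $\theta_0=(0,0,\gamma_0)$ with $\gamma_0\ne0$, then $(0,0,\gamma)\in\Theta_I$ for all $\gamma$ near $\gamma_0$.
\end{proposition}

\begin{remark}[Spanning alone is insufficient]\label{rem:span}
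In this example, comparing a dyad at the two dates gives the regressor contrast $(Z_{e2}-Z_{e1},D_{e1},S_e(D_1))$. Under \eqref{eq:rank}, its support spans the parameter space. The spanning condition of \citet{GN} therefore does not imply point identification for general statistics, at any $n\ge3$. It also fails for common friends when $n=3$, because additive effects on three nodes are unrestricted and Theorem \ref{thm:neg} applies.
\end{remark}

\section{Conclusion}\label{sec:con}

Point identification from two transitions of a finite network does not require additive fixed effects. For path statistics, one multi-affine identity on a suitable graph is enough. This permits unobserved communities and unobserved homophily, and it applies to a normed latent space exactly when the norm is polyhedral. Classes of effects whose only identities have higher degree, or lie on other graphs, are covered by neither Theorem \ref{thm:main} nor Theorem \ref{thm:neg}. We have also not studied estimation, for which the frequency of shielding backgrounds will matter.

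\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
(1) The determinant is a nonzero polynomial of the form \eqref{eq:P}, and at $a=\exp A$ the matrix has rank at most $K$.

(2) Each term of the determinant takes two distinct variables from each column, and different terms are different monomials. So the determinant is nonzero and of the form \eqref{eq:P}.

Put $g_{ik}=\ee^{-|\xi_i-\xi_k|}$. The node effects multiply row $\{i,j\}$ by $\ee^{\nu_i+\nu_j}$ and column $k$ by $\ee^{2\nu_k}$, so it suffices to show that $(g_{ik}g_{jk})$ is singular. Relabeling $V_1$ only permutes the rows, so assume $V_1=\{1,2,3,4\}$ with $\xi_1\le\xi_2\le\xi_3\le\xi_4$. If $\xi_k\ge\xi_2$, then $g_{1k}=\ee^{\xi_1-\xi_2}g_{2k}$. If $\xi_k\le\xi_3$, then $g_{4k}=\ee^{\xi_3-\xi_4}g_{3k}$. One of these cases always holds. Hence
\[
\big(g_{1k}-\ee^{\xi_1-\xi_2}g_{2k}\big)\big(g_{4k}-\ee^{\xi_3-\xi_4}g_{3k}\big)=0\quad\text{for all }k\in V_2 .
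\]
Expanding the product gives a nontrivial linear relation among the rows.

(3) Let $\Gamma$ be a graph on the nodes $1,\dots,m$, and let $\Delta$ bound the degrees of the $f_l$ and $g_l$. For each attainable array $l=(l_{ij})$, consider
\[
Q_l(\tau)=\sum_{J\subseteq\Gamma}c_J\prod_{ij\in J}f_{l_{ij}}(\tau_i,\tau_j)\prod_{ij\in\Gamma\setminus J}g_{l_{ij}}(\tau_i,\tau_j).
\]
This polynomial has $qm$ variables and degree at most $\Delta m$ in each. Requiring all coefficients of all the $Q_l$ to vanish imposes at most
\[
m^{Cm}(\Delta m+1)^{qm}=\ee^{O(m\log m)}
\]
homogeneous linear equations on the $2^{|\Gamma|}$ unknowns $c_J$. Any nonzero solution is an identity, as one sees by dividing $Q_l$ by $\prod_{ij\in\Gamma}g_{l_{ij}}$. It therefore suffices to find admissible graphs with $|\Gamma|/(m\log m)\to\infty$.

We use the deletion method of \citet{Er}. Include each dyad independently with probability $p=m^{-r/(r+1)}$. The expected number of cycles of length at most $r+1$ is at most $\sum_{j=3}^{r+1}(mp)^j\le rm$. Deleting one edge from each shows that some graph without such cycles has at least $\binom m2p-rm$ edges. It has a bipartite subgraph with at least half as many edges. This number is of order $m^{1+1/(r+1)}$, as required.

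Finally, let $\|x\|=\max_{l\le L}w_l'x$. Put $\tau_{i0}=\ee^{\nu_i}$ and $\tau_{il}=\exp(w_l'\xi_i)$. Then
\[
\exp A_{ij}=\tau_{i0}\tau_{j0}\min_{1\le l\le L}\tau_{jl}/\tau_{il}.
\]
Let $\ell$ select the first minimizer. The array of its values is determined by the weak orderings of the nodes according to $\tau_{il}/\tau_{il'}$, one for each pair $(l,l')$. There are at most $m^m$ weak orderings of $m$ nodes, so we may take $C=L^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Condition also on $A$. The date-$t$ links are then independent, with odds $\exp(W_{et}(\theta_0)+A_e)$. The expectation equals
\[
P(\exp A)\prod_{e\in\Gamma}\big(1+\ee^{W_{et}(\theta_0)+A_e}\big)^{-1}=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
All expectations in this proof are conditional on $(Z,D_0,B,A)$. The background depends on the shocks only through $(U_{e1})_{e\notin\Gamma}$, so the shocks on $\Gamma$ remain i.i.d.\ logistic. Since $B$ is shielding, $(D_{e1},D_{e2})$ is a function of $(U_{e1},U_{e2})$ for each $e\in\Gamma$. These pairs are therefore independent, and
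\begin{equation}\label{eq:factor}
\E\,m_\sigma(\theta)=c'\Big(\bigotimes_{e\in\Gamma}\E M_e^{\sigma_e}(\theta)\Big)c .
\end{equation}

Fix $e$ and let $a=\exp A_e$. Write $\bar u,\bar v_0,\bar v_1$ for the values of $u,v_0,v_1$ at $\theta_0$. Define
\[
\hat a_0=\frac{\bar v_0a}{v_0},\quad \hat a_1=\frac{\bar v_1a}{v_1},\quad
\kappa_0=\ee^{W_{e1}(\delta)-W^0_{e2}(\delta)},\quad \kappa_1=\ee^{W^1_{e2}(\delta)-W_{e1}(\delta)} .
\]
The indices are linear in the parameter, so $\bar ua/u=\kappa_0\hat a_0=\hat a_1/\kappa_1$.

Let $p_{00}=\E[(1-x)(1-y)]>0$. Then
\[
\E[(1-x)y]=p_{00}v_0\hat a_0,\qquad \E[x]=p_{00}\,\bar ua\,(1+v_0\hat a_0).
\]
Substituting into $M_e^0$ gives
\begin{equation}\label{eq:M0}
\E M_e^0(\theta)=p_{00}\left[\begin{pmatrix}1&\hat a_0\\ \hat a_0&\hat a_0^2\end{pmatrix}
+(\kappa_0-1)\,\hat a_0\Big(\hat a_0+\frac1{v_0}\Big)\begin{pmatrix}0&0\\0&1\end{pmatrix}\right].
\end{equation}
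Similarly, let $p_{10}=\E[x(1-y)]>0$. Then
\[
\E[xy]=p_{10}v_1\hat a_1,\qquad \E[1-x]=p_{10}\,\frac{1+v_1\hat a_1}{\bar ua},
\]
and hence
\begin{equation}\label{eq:M1}
\E M_e^1(\theta)=\frac{p_{10}v_1}{\hat a_1}\left[\begin{pmatrix}1&\hat a_1\\ \hat a_1&\hat a_1^2\end{pmatrix}
+(\kappa_1-1)(1+v_1\hat a_1)\begin{pmatrix}1&0\\0&0\end{pmatrix}\right].
\end{equation}

At $\theta=\theta_0$ we have $\kappa_0=\kappa_1=1$ and $\hat a_0=\hat a_1=a$. Each factor in \eqref{eq:factor} is then a multiple of $(1,a)'(1,a)$, so \eqref{eq:factor} is a multiple of $P(\exp A)^2=0$. This proves (1).

Under the hypothesis of (2), $\kappa_{\sigma_e}>1$ for every $e$. By \eqref{eq:M0} and \eqref{eq:M1}, each factor is symmetric with positive diagonal and positive determinant, so it is positive definite. The Kronecker product is then positive definite. Since $c\ne0$, \eqref{eq:factor} is positive.
\end{proof}

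\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: shielding backgrounds.} We claim that for each $l\le d_s$ and $J\subseteq\Gamma$ there is a shielding $b$ with
\begin{equation}\label{eq:gadget}
S_e(b)=s(H_l)\,\ind\{e\in J\}\quad\text{for all }e\in\Gamma,
\end{equation}
and that the empty background is shielding.

In case (a), attach a copy of $H_l$ to the endpoints of each $e\in J$. Use disjoint sets of new nodes outside $V_1\cup V_2$, and let $b$ have no other links. Let $d$ agree with $b$ outside $\Gamma$. Take $e=ij\in\Gamma$ and a simple path from $i$ to $j$ in $d$ of length between $2$ and $r$. Cut the path at its visits to $V_1\cup V_2$. Each piece is either an edge of $\Gamma$ or a passage through one copy of $H_l$ between its two roots. Replace each passage by the edge of $\Gamma$ that joins those roots. The result is a simple path from $i$ to $j$ in $\Gamma$ of length at most $r$. It must be $e$ itself, since otherwise it would form with $e$ a cycle of length at most $r+1$. The original path therefore lies in the copy attached to $e$. Thus $\mathcal N_e(d)$ is that copy if $e\in J$ and contains no path otherwise. This proves \eqref{eq:gadget}, and $J=\varnothing$ gives the empty background.

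In case (b), take $H_1$ to be a single path of length two. Give each $i\in V_1$ one new node $i^*$. Link it to $i$ and to every $j\in V_2$ with $ij\in J$. Whatever the links in $\Gamma$, the only possible common friend of $i\in V_1$ and $j\in V_2$ is $i^*$, and it is one exactly when $ij\in J$. The empty background is shielding because $\Gamma$ is bipartite.

\emph{Step 2: a necessary condition.} Let $\theta\in\Theta_I$. If $\beta\le\beta_0$, put $(\theta^-,\theta^+)=(\theta,\theta_0)$, and otherwise put $(\theta^-,\theta^+)=(\theta_0,\theta)$. Write $\delta=\theta^+-\theta^-=(\delta_\alpha,\delta_\beta,\delta_\gamma)$, so that $\delta_\beta\ge0$.

Both parameters generate the observed law under Assumption \ref{ass:logit}. Proposition \ref{prop:two}(1), with $\theta^-$ as the true value, shows that $\theta^-$ solves \eqref{eq:mom}. Proposition \ref{prop:two}(2), with $\theta^+$ as the true value, shows that the same conditional mean is positive for some $\sigma$ whenever every $e\in\Gamma$ satisfies
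\[
W^0_{e2}(\delta)<W_{e1}(\delta)\quad\text{or}\quad W_{e1}(\delta)<W^1_{e2}(\delta).
\]
Since $W^1_{e2}(\delta)-W^0_{e2}(\delta)=\delta_\beta\ge0$, both inequalities fail only if the three quantities are equal. There are finitely many pairs $(b,\sigma)$, and each $b$ has positive conditional probability. So for almost every $(Z,D_0)$,
\begin{equation}\label{eq:key}
\text{for every shielding $b$, some $e\in\Gamma$ has }W^0_{e2}(\delta)=W_{e1}(\delta)=W^1_{e2}(\delta).
\end{equation}

\emph{Step 3: $\beta$ and $\gamma$.} Applying \eqref{eq:key} to the empty background gives $\delta_\beta=0$. Suppose that $\delta_\gamma\ne0$, and choose $l$ with $s(H_l)'\delta_\gamma\ne0$. Fix $(Z,D_0)$ at which \eqref{eq:key} holds, and let
\[
J=\{e\in\Gamma: Z_{e2}'\delta_\alpha=W_{e1}(\delta)\}.
\]
The background in \eqref{eq:gadget} gives $W^0_{e2}(\delta)\ne W_{e1}(\delta)$ for every $e\in\Gamma$. This contradicts \eqref{eq:key}, so $\delta_\gamma=0$.

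\emph{Step 4: $\alpha$.} Now \eqref{eq:key} says that, almost surely, $(Z_{e1}-Z_{e2})'\delta_\alpha=0$ for some $e\in\Gamma$. Suppose that $(\varphi_1-\varphi_2)'\delta_\alpha$ is nonzero at some $(z,\tilde z)\in\mathcal Z^2$. By continuity it is nonzero on $O\times\tilde O$, for some neighborhoods $O$ of $z$ and $\tilde O$ of $\tilde z$. By Assumption \ref{ass:Z}, there is positive probability that $Z_i\in O$ for all $i\in V_1$ and $Z_j\in\tilde O$ for all $j\in V_2$. This is a contradiction, and the first equation in \eqref{eq:alpha} follows.

Since $\beta=\beta_0$, we have $\theta^-=\theta$. Take the empty background and $\sigma\equiv0$. In \eqref{eq:M0} we now have $\kappa_0=1$ and $\hat a_0=\exp\{A_e+Z_{e2}'(\alpha_0-\alpha)\}$. So \eqref{eq:factor} is a positive multiple of the square of the polynomial in \eqref{eq:alpha}. Its conditional mean is zero by \eqref{eq:mom}, and the empty background has positive probability given $(Z,D_0,A)$. This proves the second equation in \eqref{eq:alpha}.

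Under \eqref{eq:rank}, the first equation gives $\alpha=\alpha_0$. Finally, when $\beta\le\beta_0$, the only property of $\theta$ used above is that it solves \eqref{eq:mom}. This proves the last assertion.
\end{proof}

The negative results use the following perturbation argument.

\begin{lemma}\label{lem:perturb}
Let $p_\theta(\omega,A)$ be a probability vector on a finite set, continuous in $(\theta,\omega,A)$, where $\omega$ ranges over a compact set. Suppose that $p_\theta\to p_{\theta_0}$ uniformly in $(\omega,A)$ as $\theta\to\theta_0$. Let $\mu$ be a probability measure on $\cA$ such that, for every $\omega$, the coordinates of $p_{\theta_0}(\omega,\cdot)$ are linearly independent in $L^2(\mu)$. Let $\Pi_\omega\ge\varepsilon\mu$ be a probability kernel on $\cA$, with $\varepsilon>0$. Then for all $\theta$ near $\theta_0$ there is a probability kernel $\tilde\Pi_\omega$ on $\cA$ with $\int p_\theta\,d\tilde\Pi_\omega=\int p_{\theta_0}\,d\Pi_\omega$ for all $\omega$.
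\end{lemma}

\begin{proof}
The matrix $\Sigma_\theta(\omega)=\int p_\theta p_\theta'\,d\mu$ is continuous, and it is positive definite at $\theta_0$. By compactness, its inverse exists and is bounded uniformly in $\omega$ for $\theta$ near $\theta_0$. The vector $\rho_\theta(\omega)=\int(p_{\theta_0}-p_\theta)\,d\Pi_\omega$ tends to zero uniformly. Define
\[
d\tilde\Pi_\omega=d\Pi_\omega+p_\theta'\,\Sigma_\theta^{-1}\rho_\theta\,d\mu .
\]
Near $\theta_0$ we have $|p_\theta'\Sigma_\theta^{-1}\rho_\theta|\le\varepsilon$, so $\tilde\Pi_\omega\ge0$. Also,
\[
\int p_\theta\,d\tilde\Pi_\omega=\int p_\theta\,d\Pi_\omega+\rho_\theta=\int p_{\theta_0}\,d\Pi_\omega .
\]
Summing the coordinates shows that $\tilde\Pi_\omega$ has mass one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Apply Lemma \ref{lem:perturb} with $\omega=(Z,D_0)$ and with $p_\theta$ the conditional law of $(D_1,D_2)$. Uniform convergence holds because the regressors are bounded and the logistic CDF is Lipschitz. It remains to prove linear independence.

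Fix $\omega$. Let $v_e(d)$ be the value of $\exp W_{e2}(\theta_0)$ when $D_1=d$. Up to a positive constant and a positive function of $a=\exp A$ common to all outcomes, the probability of $(D_1,D_2)=(d,\tilde d)$ is
\[
\psi_{d,\tilde d}(a)=\prod_e\frac{a_e^{\,d_e+\tilde d_e}}{1+v_e(d)a_e}.
\]
Clearing denominators in a linear relation that holds $\mu$-almost everywhere gives a polynomial, which is zero because $\mu$ is algebraically free. So it suffices to show that the $\psi_{d,\tilde d}$ are linearly independent as rational functions.

For $x\in\{0,1\}$, let $L_e^x$ be the span of the functions $a_e^{x+y}/(1+v_e(d)a_e)$ with $y\in\{0,1\}$ and $d_e=x$. By \eqref{eq:nonres}, the possible poles of members of $L_e^0$ and of $L_e^1$ are disjoint. A function in both spaces thus has no pole and is a polynomial. It is bounded at infinity because it lies in $L_e^0$, and it vanishes at zero because it lies in $L_e^1$. Hence $L_e^0\cap L_e^1=\{0\}$.

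Different dyads involve different variables, so the spaces $\bigotimes_eL_e^{d_e}$, indexed by $d$, form a direct sum. The function $\psi_{d,\tilde d}$ lies in the summand indexed by $d$. For fixed $d$, these functions are distinct monomials times a common nonzero factor. They are therefore linearly independent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
Part (1) follows from Proposition \ref{prop:exist}(3) and Theorem \ref{thm:main}.

For part (2), let $\mu$ be the image under \eqref{eq:ld} of the law with full support. By Theorem \ref{thm:neg}, it suffices to show that $\mu$ is algebraically free. If $Q(\exp A)=0$ holds $\mu$-almost everywhere, then by continuity it holds for all $(\nu,\xi)$. Let $M\ge1$ bound the degree of $Q$ in each variable. We will find $\xi$ such that
\begin{equation}\label{eq:dis}
F_\eta(\xi):=\sum_{i<j}\eta_{ij}\|\xi_j-\xi_i\|\ne0
\end{equation}
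for every nonzero integer array $\eta$ with $|\eta_{ij}|\le M$. At $\nu=0$ and positions $t\xi$, $t>0$, distinct monomials of $Q$ then become exponentials in $t$ with distinct rates. This forces $Q=0$.

A finite convex function on $\R^q$ is differentiable outside a Lebesgue null set, and its gradient is continuous on the set where it exists \citep[Theorem 25.5]{Ro}. If $g$ is the gradient of the norm at $x$, then $g'x=\|x\|$ and $g'y\le\|y\|$ for all $y$. If there were only finitely many gradients, the norm would equal the maximum of the corresponding linear functions on a dense set, and hence everywhere. So there are infinitely many.

Choose gradients $g_2,\dots,g_n$, at points $x_2,\dots,x_n$, such that $\sum_j\eta_jg_j\ne0$ for every nonzero integer vector with $|\eta_j|\le M$. This is possible because each successive choice has to avoid only finitely many vectors. The property survives small perturbations of the $g_j$. The gradient is continuous where it exists and is constant along rays. So there are open cones $O_j\ni x_j$ such that the property holds when each $g_j$ is replaced by the gradient at any point of differentiability in $O_j$.

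The set $O=\{\xi:\xi_j-\xi_i\in O_j\text{ for all }i<j\}$ is open. It is nonempty, since it contains the point with $\xi_1=0$ and $\xi_j=R^jx_j$ for large $R$. Given $\eta\ne0$, let $i$ be the smallest index such that $\eta_{ij}\ne0$ for some $j>i$. At almost every $\xi\in O$, the gradient of $F_\eta$ in $\xi_i$ exists and equals
\[
-\sum_{j>i}\eta_{ij}\,(\nabla\|\cdot\|)(\xi_j-\xi_i)\ne0 .
\]
The zero set of the continuous function $F_\eta$ is therefore nowhere dense in $O$. Finitely many such sets cannot cover $O$, which proves \eqref{eq:dis}.
\end{proof}

Proposition \ref{prop:degree} needs one more independence result. Let $V\subseteq\R^n$ be a subspace spanned by rational vectors. Write $\mathcal R(V)$ for the algebra of meromorphic functions on $V+\ii V$ generated by the complex constants and the functions $(1-\zeta\ee^{\chi'z})^{-1}$, where $|\zeta|=1$ and $\chi\in V$ is rational and nonzero.

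\begin{lemma}\label{lem:poles}
Let $\gamma\ne0$ be real, let $\mathcal K\subset V$ be finite, and let $G_k\in\mathcal R(V)$ for $k\in\mathcal K$. If $\sum_{k\in\mathcal K}\ee^{k'z}G_k(z+\gamma k)\equiv0$, then every $G_k$ is zero.
\end{lemma}

\begin{proof}
We use induction on $\dim V$. The case $V=\{0\}$ is trivial.

Poles of members of $\mathcal R(V)$ lie on hyperplanes $\chi'z=\ii\phi|\chi|^2$ with $\chi$ rational and $\phi$ real. Suppose that some $G_{k^*}$ has a pole along such a hyperplane. Let $V_0=V\cap\chi^\perp$ and $\mathcal K_0=\{k\in\mathcal K:\chi'k=\chi'k^*\}$. Each $k\in\mathcal K_0$ has the form $k^\circ+\kappa\chi$, where $\kappa$ is common and the $k^\circ\in V_0$ are distinct. For $k\in\mathcal K_0$ and $y\in V_0+\ii V_0$, expand
\[
G_k\big(y+(w+\ii\phi)\chi\big)=\sum_{j\ge-p}G_{k,j}(y)\,w^j,
\]
where $p\ge1$ is the largest pole order over $\mathcal K_0$. Each $G_{k,j}$ lies in $\mathcal R(V_0)$. Indeed, a generator whose vector is parallel to $\chi$ becomes a function of $w$ alone. The Taylor coefficients in $w$ of any other generator are polynomials in a generator of $\mathcal R(V_0)$.

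Substitute $z=y+(w+\ii\phi-\gamma\kappa)\chi$ in the assumed relation. A term with $k\notin\mathcal K_0$ has no pole along $w=0$, because there the real part of $\chi'(z+\gamma k)$ is $\gamma\chi'(k-k^*)\ne0$. The coefficient of $w^{-p}$ therefore gives, after division by a nonzero constant,
\[
\sum_{k\in\mathcal K_0}\ee^{(k^\circ)'y}\,G_{k,-p}(y+\gamma k^\circ)\equiv0 .
\]
By induction all the $G_{k,-p}$ vanish, which contradicts the choice of $p$. Hence every $G_k$ is entire.

Take a rational $u\in V$ that is not orthogonal to any of the finitely many vectors $\chi$ appearing in $G_k$. For each $z$, the entire function $w\mapsto G_k(z+wu)$ has an imaginary period and is bounded for large $|\operatorname{Re}w|$. It is thus bounded, and constant by Liouville's theorem. Such vectors $u$ span $V$, so $G_k$ is constant. The exponentials $\ee^{k'z}$ are linearly independent, so these constants are zero.
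\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:degree}]
Put $N(\nu)=\prod_{i<j}(1+\ee^{\nu_i+\nu_j})$. At $\theta=(0,0,\gamma)$, a pair of networks with degree vectors $(k,\tilde k)$ has conditional probability
\begin{equation}\label{eq:deg}
\frac{\ee^{k'\nu}}{N(\nu)}\cdot\frac{\ee^{\tilde k'(\nu+\gamma k)}}{N(\nu+\gamma k)} .
\end{equation}
Given $(k,\tilde k)$, the pair of networks is thus uniformly distributed, for all $\gamma$ and $\nu$. So it suffices to match the law of $(k,\tilde k)$. By Lemma \ref{lem:perturb}, with $\Pi=\mu$ the true law of the effects and only $\gamma$ varying, we need only show that the functions \eqref{eq:deg} are linearly independent at $\gamma_0$.

Multiply a linear relation among them by $N(\nu)$. It becomes
\[
\sum_k\ee^{k'\nu}G_k(\nu+\gamma_0k)=0,\qquad G_k(z)=\sum_{\tilde k}c_{k\tilde k}\,\frac{\ee^{\tilde k'z}}{N(z)},
\]
and it extends to complex $\nu$ by analytic continuation. Each $\ee^{\tilde k'z}/N(z)$ is a product of factors $(1+\ee^{z_i+z_j})^{-1}$ and $1-(1+\ee^{z_i+z_j})^{-1}$. Hence $G_k\in\mathcal R(\R^n)$. Lemma \ref{lem:poles} gives $G_k=0$ for all $k$, and so all the $c_{k\tilde k}$ are zero.
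\end{proof}

\end{document}
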